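# Maximizing the Extent of Spread in a Dynamic Network from Small Trials

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The individuals who start a spreading process are often chosen by trying out candidates, in simulation or in the field. We ask how good a set of $k$ seeds can be found when each trial starts from at most $r$ individuals and reveals only who is active at the end. For the Independent Cascade model on dynamic networks with $n\ge k^6$ individuals, and for $Q\ge n^6$ trials, we show that the best approximation ratio is

$$\Theta\Big(\min\Big\{1,\ \frac{r^2}{k},\ \frac{r\log Q}{k}\Big\}\Big).$$

The impossibility bound needs no complexity assumption. It holds on undirected networks with six timesteps and unequal contact probabilities, even when the aggregate network and all its probabilities are known. In particular, the single-seed procedure used in the experiments of Habiba and Berger-Wolf has worst-case ratio $O(1/k)$. A modified greedy algorithm attains the bound. If trials also report activation times, then $\lfloor\log_2 n\rfloor$ seeds per trial and quasi-polynomially many trials give a nearly optimal solution, with unrestricted computation.

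## 1 Introduction

In this paper we study what small outbreaks reveal about the best way to start a large one, in a population whose contacts change over time.

Kempe *et al.* [9] showed that a greedy choice of $k$ seeds achieves essentially a $1-1/e$ fraction of the optimal spread in a static network. Habiba and Berger-Wolf [8] carried this guarantee over to Independent Cascade on dynamic networks. The problem contains maximum coverage, so no polynomial-time algorithm improves the constant unless P = NP [6].

The algorithm analyzed in [8] simulates the spread from sets of up to $k$ individuals. The algorithm run in its experiments [8, Section 6.1.1] is more economical. It simulates from one individual at a time and selects the best. It then removes that individual, along with those it activated in most runs, and repeats. This suggests a strengthening of the theorem: perhaps the guarantee can be obtained from small trials alone. Such a strengthening would be most useful when the timeline of contacts is unknown and a trial is a real pilot study.

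We determine how far this strengthening can go. For $n\ge k^6$ individuals and $Q\ge n^6$ trials that report final active sets, we find the best ratio up to an absolute constant (Section 3). With unlimited trials, $\Theta(\sqrt k)$ seeds per trial are necessary and sufficient for a constant ratio. When $n$ and $Q$ are polynomial in $k$, the number is $\Theta(k/\log k)$. Our hard networks differ only in *when* their contacts take place (Section 4). The matching algorithm uses only the sizes of the outbreaks (Section 5). Observing activation times reduces the number of seeds to $\log n$, at the cost of quasi-polynomially many trials (Section 6).

Seeding with limited information has been studied from several directions. Eckles *et al.* [5] obtain spread $(1-1/e)\mathrm{OPT}-\varepsilon n$ from single-seed trials in static undirected networks. They also show that $o(n)$ such trials cannot give a constant ratio. In dynamic networks, we show that no number of them can. Balkanski *et al.* [1] prove that passively sampled values do not suffice to maximize coverage functions, and Zhang *et al.* [14] give algorithms for passively sampled, time-stamped cascades in static networks. Our trials may be chosen adaptively.

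Two earlier results are closest to ours. Downie *et al.* [4] show that the values of a general submodular function on sets of size at most $r$ cannot guarantee a ratio above $r/k$. For weighted coverage functions, our results give the tight answer in their model, $\Theta(\min\{1,r^2/k\})$. Linial and Nisan [10] show that intersections of order $r\le\sqrt k$ determine the probability of a union of $k$ *given* events up to a factor $\Theta(k/r^2)$. We borrow their use of Chebyshev polynomials. A gap for estimation is not yet a gap for optimization, because an optimizer can hedge among the candidates it cannot tell apart. Our construction defeats hedging, and does so in a network of polynomial size where anyone may be seeded and everyone's final state is seen. The factor $\log Q$, and its derivation by moment matching, have precedents in the estimation of unseen species [11, 13].

## 2 Definitions and Preliminaries

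### 2.1 Dynamic Network

**Definition 1** *A* dynamic network *$G=\langle G_1,\dots,G_T\rangle$ is a sequence of graphs on a set $I$ of $n$ individuals. An edge of $G_t$ is a* contact *at timestep $t$ and carries a probability $p_t(u,v)$. The* aggregate network *is the multigraph of all contacts, with their probabilities kept and their timesteps erased.*

Contacts may be directed or undirected. An undirected contact has the same probability in both directions, and an absent contact has probability 0. We write $\log$ for $\log_2$.

### 2.2 Model of Spread

We use the dynamic Independent Cascade model of [8] throughout. A set $A_0$ of *seeds* is active initially. At timestep $t$, each $u\in A_{t-1}$ independently activates each inactive neighbor $v$ in $G_t$ with probability $p_t(u,v)$. The set $A_t$ consists of $A_{t-1}$ and the newly activated individuals. Let $\sigma(S)$ be the expectation of $|A_T|$ when $A_0=S$, and let $\mathrm{OPT}=\max_{|S|=k}\sigma(S)$. Note that $\mathrm{OPT}\ge k$.

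As in [8, 9], we may toss one coin per contact in advance and call the successful contacts *live*. Let $R_v$ consist of $v$ and all individuals that reach $v$ along live contacts with strictly increasing timesteps. Then

$$\sigma(S)=\sum_{v\in I}\Pr[R_v\cap S\neq\emptyset].\tag{1}$$

Thus $\sigma$ is a weighted coverage function. In particular, it is monotone and submodular.

## 3 Problem Statement

We consider DYNAMIC INFLUENCE MAXIMIZATION FROM TRIALS.

**Given:** the set $I$, the integers $T$ and $k$, the aggregate network, and access to at most $Q$ trials. In a trial, the algorithm names a set $U$ of at most $r$ seeds and receives the final set $A_T$ of a fresh run from $U$.

**Find:** a set $S$ of $k$ seeds.

**Objective:** maximize the ratio $\mathbb E\,\sigma(S)/\mathrm{OPT}$.

An *$(r,Q)$-algorithm* for this problem may be adaptive, randomized and computationally unbounded. When $Q=\infty$, it receives the exact law of $A_T$ for every $U$ with $|U|\le r$. Let $\rho(n,k,r,Q)$ be the supremum of the ratios that such algorithms can guarantee on all networks with $n$ individuals.

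**Theorem 1** *For $k\ge2$, $r\ge1$, $n\ge k^6$ and $n^6\le Q\le\infty$,*

$$\rho(n,k,r,Q)=\Theta\Big(\min\Big\{1,\ \frac{r^2}{k},\ \frac{r\log Q}{k}\Big\}\Big),$$

*with absolute implied constants.*

The two directions are proved in Sections 4 and 5.

## 4 Complexity

**Theorem 2** *Let $n\ge k^6$, $1\le Q\le\infty$ and $D=\min\{r,\lceil\log(2k^4Q)\rceil\}$. There is a family of undirected networks with $n$ individuals, six timesteps and a common aggregate network such that every $(r,Q)$-algorithm has ratio at most $45rD/k$ on some member of the family.*

We assume $k\ge45rD$, since otherwise there is nothing to prove.

We hide one good group of $k$ individuals among many decoy groups. Members of the good group influence the population through separate contacts, so their effects accumulate. The decoys act through shared contacts that are rarely live. In a small trial, the two kinds of influence look alike.

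### 4.1 Imitating Independent Contacts

Suppose that $s$ seeds each have a separate contact of probability $\eta$ with a target. They all fail with probability $(1-\eta)^s$. The first lemma imitates this factor, for $s\le r$, using random variables that are usually zero. Put $\delta=0$ if $D=r$, and $\delta=2^{-D}$ otherwise.

**Lemma 1** *Let $0<\eta<1/(6rD)$. There are random variables $X_+$ and $X_-$ in $[0,1)$, each with at most $D$ nonzero values, such that $\Pr[X_\pm\ne0]\le6rD\eta$ and the functions $g_\pm(s)=\mathbb E(1-X_\pm)^s$ satisfy*

$$|g_+(s)-(1-\eta)^s g_-(s)|\le\delta\qquad(s=0,1,\dots,r).$$

**Proof.** Let $a=D/(6r)$ and $q_i=a\sin^2(i\pi/(2D))$ for $0\le i\le D$. Then $q_0=0$ and $q_1\ge a/D^2>\eta$. By Lagrange interpolation, every polynomial $P$ of degree at most $D$ satisfies

$$P(\eta)=\sum_{i=0}^D\lambda_iP(q_i),\qquad \lambda_i=\prod_{j\ne i}\frac{\eta-q_j}{q_i-q_j}.\tag{2}$$

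Here $0<\lambda_0<1$, and $\lambda_i$ has sign $(-1)^{i-1}$ for $i\ge1$. Let $J_+$ consist of 0 and the odd indices, and let $J_-$ consist of the remaining indices. Taking $P=1$ gives

$$Z:=\sum_{i\in J_+}\lambda_i=1+\sum_{i\in J_-}|\lambda_i|\ge1 .$$

Let $X_+$ equal $q_i$ with probability $\lambda_i/Z$, for $i\in J_+$. Let $Y$ equal $\eta$ with probability $1/Z$, and $q_i$ with probability $|\lambda_i|/Z$, for $i\in J_-$. By (2), $X_+$ and $Y$ have the same first $D$ moments. Define $X_-=(Y-\eta)/(1-\eta)$. Then $X_-\in[0,1)$ and $\mathbb E(1-Y)^s=(1-\eta)^sg_-(s)$.

If $D=r$, the claimed identity follows from the equality of moments. Otherwise, for $q\in[0,a]$ and $s\le r$, the function $(1-q)^s$ differs from its Taylor polynomial of degree $D$ at zero by at most

$$\binom{r}{D+1}a^{D+1}\le\Big(\frac{era}{D+1}\Big)^{D+1}\le2^{-D-1}.$$

The Taylor polynomial has the same expectation at $X_+$ and at $Y$. Hence the total error is at most $2^{-D}$.

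It remains to bound the probability of a nonzero value. Let $\mu=\sum_{i\text{ odd}}\lambda_i$. Then $\Pr[X_+\neq0]\le\mu$ and $\Pr[X_-\ne0]\le Z-1=\lambda_0+\mu-1\le\mu$. The identity $P(a\sin^2\phi)=\sin^2(D\phi)$ defines a polynomial $P$ of degree $D$, with $P(q_i)=1$ for odd $i$ and $P(q_i)=0$ for even $i$. By (2) and the inequality $|\sin D\phi|\le D|\sin\phi|$,

$$\mu=P(\eta)\le D^2\eta/a=6rD\eta.\qquad\square$$

We next realize such a variable in a network. Let $X\in\{X_+,X_-\}$ have nonzero values $\xi_1<\dots<\xi_m$, and put $\xi_0=0$. An *$X$-gadget* joins a set $P$ of individuals to an individual called the *gate*. It has its own members $h_1,\dots,h_m,z_1,\dots,z_m$ and the following undirected contacts.

- At timestep 2, each member of $P$ has a contact with each $h_j$, of probability $1-(1-\xi_j)/(1-\xi_{j-1})$.
- At timestep 3, $h_j$ has a contact of probability 1 with $z_i$ whenever $j\le i$.
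- Each $z_i$ has an *output contact* with the gate, of probability $\Pr[X=\xi_i\mid X\le\xi_i]$.

**Lemma 2** *Suppose the output contacts occur at timestep 4. Suppose also that, after timestep 1, exactly $s$ members of $P$ and no members of the gadget are active. Then the probability that no live output contact has $z_i\in A_3$ is $\mathbb E(1-X)^s$. The probability that some output contact is live is $\Pr[X\ne0]$.*

**Proof.** Consider the largest index of a live output contact, taken to be 0 if there is none. The conditional probabilities telescope, so this index equals $i$ with probability $\Pr[X=\xi_i]$. Given that it equals $i$, the gadget fails exactly when none of $h_1,\dots,h_i$ is activated at timestep 2. This has probability $(1-\xi_i)^s$. $\square$

### 4.2 The Networks

Let $N$ be the power of two with $k\le N<2k$. Apply Lemma 1 with $\eta=2/(Nk)$, which is less than $1/(6rD)$.

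For each $y\in\{0,1\}^{\log N}$, create a group $K_y$ of $k$ individuals, called *sources*. For $\alpha\in\{0,1\}^{\log N}$ and $\beta\in\{0,1\}$, define the *side*

$$P_{\alpha,\beta}=\bigcup_{y:\ \alpha\cdot y=\beta}K_y,$$

with arithmetic modulo 2. There are $2N$ sides.

Create $k^2$ disjoint *blocks*. Each block contains a gate, an $X_+$-gadget and an $X_-$-gadget from every side to that gate, and an *audience* of $W$ individuals. Every source also has a *direct contact* with every gate, of probability $1-(1-\eta)^{N/2}\le1/k$. The sources, gates and gadget members form the *core*. We take $W$ to be the size of the core.

For each $x\in\{0,1\}^{\log N}$, we define a network $G^x$. On each side containing $K_x$, the $X_-$-gadgets are *selected*. On every other side, the $X_+$-gadgets are selected. The timeline is as follows.

| Timestep | Contacts in $G^x$ |
|---|---|
| 1 | A clique of probability 1 on each block |
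| 2 | Contacts between sources and gadgets, and the direct contacts of $K_x$ |
| 3 | Contacts between the $h_j$ and the $z_i$ of each gadget |
| 4 | Output contacts of the selected gadgets |
| 5 | A clique on the core, and a star from each gate to its audience, all of probability 1 |
| 6 | All remaining direct contacts and output contacts |

The choice of $x$ affects only the timesteps of contacts, so all the $G^x$ have the same aggregate network.

The core has size $W\le2k^2+k^2(16kD+1)\le17k^3D$. The population therefore has size $(k^2+1)W\le18k^5D\le k^6$. We add isolated individuals to bring it to $n$.

### 4.3 The Lower Bound

Call a block *hit* if it contains a seed.

**Lemma 3** *Let $U$ be a seed set that contains a source or hits a block. In $G^x$, the final active set consists of $U$, the core, the audiences of the hit blocks, and the audiences of some unhit blocks. Each unhit audience stays inactive independently, with probability*

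$$F_x(U)=(1-\eta)^{N|U\cap K_x|/2}\prod_\alpha g_-\big(|U\cap P_{\alpha,\alpha\cdot x}|\big)\,g_+\big(|U\cap P_{\alpha,\alpha\cdot x+1}|\big).$$

*If $|U|\le r$, then $|F_x(U)-F(U)|\le N\delta$ for a number $F(U)\in[0,1]$ that does not depend on $x$.*

**Proof.** After timestep 1, hit blocks are entirely active and unhit blocks are entirely inactive. Some member of the core is active at that point. Hence the whole core is active after timestep 5, and timestep 6 changes nothing.

An unseeded source may be activated at timestep 2 by a hit block. However, it has no contacts at timesteps 3 and 4, so it cannot affect another block before timestep 5.

The audience of an unhit block becomes active exactly when its gate belongs to $A_4$. This event depends only on the seeded sources and on the coins of that block's direct contacts and selected gadgets. Independence follows, and Lemma 2 gives the formula for $F_x(U)$.

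Now let $|U|\le r$, and replace each of the $N$ factors $g_+(s)$ by $(1-\eta)^sg_-(s)$. All factors lie in $[0,1]$, so by Lemma 1 the product changes by at most $N\delta$. A source in $K_y$ with $y\ne x$ belongs to $P_{\alpha,\alpha\cdot x+1}$ for exactly $N/2$ vectors $\alpha$. A source in $K_x$ belongs to none of these sides. Thus, if $U$ contains $u$ sources, the new product is

$$F(U)=(1-\eta)^{Nu/2}\prod_{\alpha,\beta}g_-\big(|U\cap P_{\alpha,\beta}|\big),$$

which does not depend on $x$. $\square$

**Lemma 4** *In $G^x$ we have $\mathrm{OPT}\ge(1-1/e)k^2W$, while every set $S$ of $k$ seeds satisfies*

$$\sigma(S)\le k^2W\cdot\frac{2+|S\cap K_x|+24rD}{k}.$$

**Proof.** If $K_x$ is seeded, its direct contacts alone activate each gate at timestep 2 with probability $1-(1-\eta)^{Nk/2}\ge1-1/e$. This gives the first claim.

For an arbitrary $S$, the core, the hit audiences and the isolated seeds together contribute at most $(k+1)W\le 2kW$. An unhit audience can become active in only two ways.

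- A direct contact from $S\cap K_x$ to its gate is live. This has probability at most $|S\cap K_x|/k$.
- One of the block's $2N$ selected gadgets has a live output contact. By Lemmas 1 and 2, this has probability at most $2N\cdot6rD\eta=24rD/k$.

Summing over the blocks gives the second claim. $\square$

**Proof of Theorem 2.** Fix an algorithm. In a *reference experiment*, answer its trials as described in Lemma 3, but with $F(U)$ in place of $F_x(U)$. A trial with only isolated seeds returns those seeds. This experiment does not depend on $x$. Its output satisfies $\sum_x\mathbb E|S\cap K_x|\le k$, so some $x$ has $\mathbb E|S\cap K_x|\le k/N\le1$. Fix this $x$.

Couple the reference experiment with the execution on $G^x$. If $D=r$, which includes the case $Q=\infty$, the laws of all answers are identical. Otherwise, as long as the histories agree, the next answers can be coupled to differ with probability at most $k^2N\delta$. The outputs then differ with probability at most

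$$Qk^2N\delta\le2k^3Q\,2^{-D}\le1/k.$$

In both cases, $\mathbb E|S\cap K_x|\le2$ on $G^x$. By Lemma 4, the ratio is at most

$$\frac{4+24rD}{(1-1/e)k}\le\frac{45rD}{k}.\qquad\square$$

The procedure of [8, Section 6.1.1] removes individuals between rounds, so we check it separately. Take $k\ge45$ and $r=D=1$, and omit the isolated individuals. The core is active at the end of every run, so the first round removes all of it. The procedure therefore selects at most one source. By Lemma 4, its ratio is at most $45/k$. The guarantee of [8] for the full greedy algorithm under Independent Cascade is unaffected.

## 5 Approximation Algorithm

**Theorem 3** *Let $0<\varepsilon<1$, and let $D$ be an integer with $1\le D\le\max\{1,r/2\}$. There is an algorithm that makes $O(34^{2D}kn^3\varepsilon^{-2}\log(2n/\varepsilon))$ trials with at most $r$ seeds each and, on every dynamic network, has ratio at least*

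$$\frac{(1-\varepsilon)^2(1-1/e)}{1+8k/(rD)}.$$

*It uses only the sizes of the final sets. Its running time is polynomial in $n$, $r$ and the number of trials.*

### 5.1 The Overall Approach

By (1), the marginal gain of adding $u$ to $S$ is the expected number of individuals $v$ with $u\in R_v$ and $|R_v\cap S|=0$. We replace the indicator of the second condition by a nonnegative polynomial in $|R_v\cap S|$ that peaks at zero. Because its degree is low, the resulting score can be measured by small trials. The size of its coefficients controls how many trials are needed. Optimizing a reweighted coverage function in place of the true one is an idea also used by Filmus and Ward [7].

For a polynomial $\psi$, let $\|\psi\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**Lemma 5** *There is a polynomial $\psi(y)=\sum_{m=0}^{r-1}c_my^m$, nonnegative on $[0,1]$, with $\psi(1)=1$, $\|\psi\|\le34^D$ and*

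$$\Lambda:=\sum_{j=0}^{k-1}\psi(1-j/k)\le1+\frac{8k}{rD}.$$

**Proof.** For $r=1$, take $\psi=1$. Now let $r\ge2$, so that $2D\le r$.

The Chebyshev polynomials of the second kind are given by $V_0=1$, $V_1(w)=2w$ and $V_{d+1}=2wV_d-V_{d-1}$. The recurrence gives $\|V_d\|\le(1+\sqrt2)^d$. Since $V_{D-1}^2$ is even, $H(z)=V_{D-1}(\sqrt z)^2/D^2$ is a polynomial of degree $D-1$. It satisfies $H(\cos^2\theta)=\sin^2(D\theta)/(D^2\sin^2\theta)$. Hence $H(1)=1$ and

$$0\le H(z)\le\min\Big\{1,\frac1{D^2(1-z)}\Big\}\qquad(0\le z<1).$$

Let $b=\lfloor(r-1)/(2D-1)\rfloor\ge1$. Since $2b(2D-1)\ge(b+1)(2D-1)\ge r$, we have $b\ge r/(4D)$. Put

$$\psi(y)=y^bH(y^b)^2.$$

Its degree is $b(2D-1)\le r-1$, and $\|\psi\|\le(1+\sqrt2)^{4D}\le34^D$.

For $1\le j<k$, let $z=(1-j/k)^b\le e^{-bj/k}$. The function $z/(1-z)^2$ is increasing, and at $z=e^{-t}$ it equals $1/(4\sinh^2(t/2))\le1/t^2$. Therefore

$$\psi(1-j/k)\le\min\{1,\kappa^2/j^2\},\qquad\text{where }\kappa=\frac{k}{bD^2}\le\frac{4k}{rD}.$$

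It follows that $\Lambda\le1+\int_0^\infty\min\{1,\kappa^2/t^2\}\,dt=1+2\kappa$. $\square$

### 5.2 The Algorithm

For $|S|<k$ and $u\notin S$, define the *score*

$$\gamma(u\mid S)=\sum_v\mathbb E\Big[\mathbf 1\{u\in R_v\}\,\psi\Big(1-\frac{|R_v\cap S|}{k}\Big)\Big].$$

One sample of the score is obtained as follows.

1. *Place the members of $S$ in distinct slots out of $k$, leaving the other slots empty.*
2. *Choose $m$ with probability $|c_m|/\|\psi\|$. Draw $m$ slots uniformly with replacement, and let $U$ be the set of individuals found.*
3. *Run one trial from $U\cup\{u\}$ and one from $U$. Return the first final size minus the second, multiplied by $\|\psi\|\operatorname{sign}(c_m)$.*

Both trials have at most $r$ seeds. Given $m$ and $R_v$, the set $U$ avoids $R_v$ with probability $(1-|R_v\cap S|/k)^m$. By (1), the sample therefore has expectation $\gamma(u\mid S)$. Its absolute value is at most $34^Dn$.

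The algorithm starts from $S_0=\emptyset$ and runs for $k$ rounds. In each round, it estimates every score by averaging $O(34^{2D}n^2\varepsilon^{-2}\log(2n/\varepsilon))$ samples. It then adds the individual with the largest estimate.

**Proof of Theorem 3.** By Hoeffding's inequality and a union bound, with probability at least $1-\varepsilon$ each of the at most $nk$ estimates is within $\varepsilon/2$ of its score. Assume that this happens.

Let $u_i$ be the $i$th choice, $S_i=\{u_1,\dots,u_i\}$ and $\Phi_i=\sum_{l\le i}\gamma(u_l\mid S_{l-1})$. Grouping the terms by $v$ gives

$$\Phi_i=\sum_v\mathbb E\sum_{j=0}^{|R_v\cap S_i|-1}\psi(1-j/k).$$

The inner sum is zero if $R_v\cap S_i=\emptyset$, and lies in $[1,\Lambda]$ otherwise. Hence

$$\sigma(S_i)\le\Phi_i\le\Lambda\,\sigma(S_i).\tag{3}$$

Since $\psi\ge0$ and $\psi(1)=1$, every score is at least the true marginal gain. By submodularity, some $u\notin S_i$ has marginal gain at least $(\mathrm{OPT}-\sigma(S_i))/k$. Using (3) and $\mathrm{OPT}\ge k$, we obtain

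$$\Phi_{i+1}-\Phi_i\ge\frac{\mathrm{OPT}-\Phi_i}{k}-\varepsilon\ge\frac{(1-\varepsilon)\mathrm{OPT}-\Phi_i}{k}.$$

Thus $\Phi_k\ge(1-1/e)(1-\varepsilon)\mathrm{OPT}$. By (3), $\sigma(S_k)\ge\Phi_k/\Lambda$. Lemma 5 and the success probability $1-\varepsilon$ complete the proof. $\square$

**Proof of Theorem 1.** In the stated range, $\log(2k^4Q)=O(\log Q)$. So Theorem 2, together with $\rho\le1$, bounds $\rho$ from above.

For the other direction, apply Theorem 3 with $\varepsilon=1/2$ and

$$D=\min\Big\{\max\{1,\lfloor r/2\rfloor\},\ \Big\lfloor\frac{\log Q}{6\log34}\Big\rfloor\Big\}.$$

Since $Q\ge64^6$, we have $D\ge1$ and $D=\Theta(\min\{r,\log Q\})$. If $n$ exceeds an absolute constant $n_0$, the number of trials is at most $34^{2D}n^4\le Q^{1/3}Q^{2/3}=Q$. The ratio is $\Omega(\min\{1,rD/k\})$. If $n\le n_0$, any set of $k$ seeds has ratio at least $1/n_0$. $\square$

The same arguments settle the model of [4] for weighted coverage functions. Exact values on sets of size at most $r$ determine the scores exactly, and the analysis with exact scores uses only the coverage form (1). Conversely, the spread functions of Theorem 2 with $Q=\infty$ are weighted coverage functions that agree on all such sets. The best ratio over all ground sets is therefore $\Theta(\min\{1,r^2/k\})$.

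## 6 The Role of Time

Theorem 2 concerns networks that change and trials that do not report activation times. We now examine each of these conditions.

### 6.1 Dynamic vs Aggregate

Consider the cascade of [9], run to completion on a static undirected network. The outbreak from $v$ is the live component of $v$, and this component is exactly $R_v$. Single-seed trials therefore sample the sets in (1), and polynomially many of them give ratio $1-1/e-\varepsilon$. This is the reverse sampling idea of Borgs *et al.* [2], as used in [5]. Ordering the contacts in time destroys the symmetry between reaching and being reached. Theorem 2 shows that no other use of single-seed trials can make up for it.

### 6.2 Timed vs Untimed Trials

A *timed trial* reports the whole trajectory $(A_0,\dots,A_T)$. Let $n\ge2$, $\ell=\lfloor\log n\rfloor$ and $M=(2n)^\ell$.

**Theorem 4** *For every $k$ and every $0<\varepsilon<1$, a computationally unbounded algorithm achieves ratio $1-\varepsilon$ using $n^{O(\log n)}(T/\varepsilon)^{O(1)}$ timed trials with at most $\ell$ seeds each.*

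For $n=k^6$, $T=6$ and fixed $\varepsilon$, timed trials thus need only $O(\log k)$ seeds. By Theorem 2, the same number of untimed trials needs $\Omega(k/\log^2k)$ seeds for any constant ratio.

The first lemma is a form of the partial identification argument of Wigderson and Yehudayoff [12]. We include a proof.

**Lemma 6** *Let $\Omega$ be a set of at most $n$ binary vectors of equal length, and let $\omega\in\Omega$. Some multilinear polynomial of degree at most $\ell$ and norm at most $M$ agrees on $\Omega$ with the indicator of $\omega$.*

**Proof.** We obtain degree at most $d$ and norm at most $(2n)^d$ by induction on $d=\lfloor\log|\Omega|\rfloor$. For $d=0$, take the constant 1. Otherwise, let $\omega^*$ be a coordinatewise majority vector of $\Omega$.

If $\omega\ne\omega^*$, choose $i$ with $\omega_i\ne\omega_i^*$. At most half of $\Omega$ agrees with $\omega$ in coordinate $i$. Take the polynomial for that subset, and multiply it by $y_i$ if $\omega_i=1$ and by $1-y_i$ otherwise. The norm is at most $2(2n)^{d-1}$.

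If $\omega=\omega^*$, subtract from 1 the polynomials just built for the other vectors. The norm is at most $1+2(n-1)(2n)^{d-1}\le(2n)^d$. Finally, replacing powers of $y_i$ by $y_i$ increases neither the degree nor the norm. $\square$

Let $\mathcal U$ be the family of seed sets of size at most $\ell$, so that $|\mathcal U|\le M$. Distances between laws are in total variation.

**Lemma 7** *Let $G$ and $G'$ have the same individuals and the same $T$. If their trajectory laws are within $\tau$ for every seed set in $\mathcal U$, then they are within $3nTM^2\sqrt\tau$ for every seed set $S$.*

**Proof.** Fix $t$ and $v$. For $v\notin A$, let $f(A)=\prod_{w\in A}(1-p_t(w,v))$. This is the probability in $G$ that $v$ stays inactive at timestep $t$ when $A_{t-1}=A$. Define $f'$ in the same way for $G'$.

Toss the coins of $G$ once, and let $B(U)$ be the set $A_{t-1}$ obtained from the seeds $U$. Then $B(U)=\bigcup_{u\in U}B(\{u\})$. Put

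$$d_{t,v}(U)=\begin{cases}|f(B(U))-f'(B(U))|&\text{if }v\notin B(U),\\0&\text{otherwise.}\end{cases}$$

The expectation of $d_{t,v}(U)$ is the distance between two laws of the pair $(A_{t-1},\mathbf 1\{v\in A_t\})$. Both draw $A_{t-1}$ from $G$, and they then update $v$ using $f$ and $f'$, respectively. For $U\in\mathcal U$, each is within $\tau$ of the law of this pair in $G'$. Hence $\zeta=\max_{U\in\mathcal U}d_{t,v}(U)$ satisfies $\mathbb E\zeta\le2M\tau$.

We claim that $d_{t,v}(S)\le2M\sqrt\zeta$ for every outcome of the coins. This is immediate unless $v\notin B(S)$ and at least one of $f(B(S))$ and $f'(B(S))$ exceeds $2\sqrt\zeta$. Assume that both conditions hold.

The functions $f$ and $f'$ are nonincreasing, and $\zeta\le\sqrt\zeta$. So both $f(B(U))$ and $f'(B(U))$ exceed $\sqrt\zeta$ for every $U\subseteq S$ in $\mathcal U$. These sets $U$ include the singletons. Consequently $\Delta=\ln f-\ln f'$ is a finite additive function on the subsets of $B(S)$. By the mean value theorem, $|\Delta(B(U))|\le\sqrt\zeta$ for each such $U$.

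Apply Lemma 6 to the vectors $(\mathbf 1\{w\notin B(\{u\})\})_{u\in S}$, for $w\in I$. Take $\omega$ to be the all-ones vector, which occurs at $w=v$. We obtain coefficients $c_U$, indexed by the subsets of $S$ in $\mathcal U$, with $\sum_U|c_U|\le M$ and

$$\mathbf 1\{w\notin B(S)\}=\sum_Uc_U\mathbf 1\{w\notin B(U)\}\qquad(w\in I).$$

Setting $w=v$ gives $\sum_U c_U=1$, and therefore $\mathbf 1_{B(S)}=\sum_Uc_U\mathbf 1_{B(U)}$. By additivity, $|\Delta(B(S))|\le M\sqrt\zeta$. Two numbers in $(0,1]$ differ by no more than their natural logarithms do, so the claim follows.

By Jensen's inequality, $\mathbb E\,d_{t,v}(S)\le2M\sqrt{2M\tau}\le3M^2\sqrt\tau$. Now couple the two processes from $S$, one timestep at a time. Given the current active set, the inactive individuals update independently. The probability that the processes ever disagree is thus at most $\sum_{t,v}\mathbb E\,d_{t,v}(S)$. $\square$

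**Proof of Theorem 4.** We use the minimum distance estimate [3, Chapter 6], in the following form. Suppose an unknown law is within $\nu$ of some member of a known finite family $\mathcal H$. Then $O(\nu^{-2}\log(2|\mathcal H|/\varepsilon))$ samples suffice to select, with probability at least $1-\varepsilon/2$, a member within $4\nu$ of the unknown law.

Define $\tau$ by $3nTM^2\sqrt\tau=\varepsilon/(4n)$, and let $\nu=\tau/(4M)$. A sample is a timed trial from a uniformly random $U\in\mathcal U$. Let $\mathcal H$ consist of the sample laws of all networks on $I$ with $T$ timesteps whose probabilities are multiples of $\nu/(n^2T)$. Rounding the true probabilities down changes the sample law by at most $\nu$. Also, $\log|\mathcal H|=O(n^2T\log(nT/\nu))$. The number of trials is therefore as stated.

Suppose the selection succeeds, and let $G'$ be the selected network. A sample includes its seed set, so the distance between sample laws is the average over $\mathcal U$ of the distances between trajectory laws. Each of these distances is thus at most $4M\nu=\tau$. By Lemma 7, the spread functions of $G$ and $G'$ differ by at most $\varepsilon/4$ on every set.

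An optimal set for $G'$ then has spread at least $\mathrm{OPT}-\varepsilon/2$ in $G$. The expected ratio is at least $(1-\varepsilon/2)^2\ge1-\varepsilon$. $\square$

## 7 Conclusions and Future Work

We asked how far the greedy guarantee for dynamic Independent Cascade survives when trials are small and reveal only their final active sets. For $n\ge k^6$ and $Q\ge n^6$, the best ratio is $\Theta(\min\{1,r^2/k,r\log Q/k\})$. Knowing the whole aggregate network and the identities of the activated individuals improves this worst-case ratio by at most a constant factor over knowing outbreak sizes alone. Knowing activation times can reduce the required trial size exponentially.

Several questions remain. Our hard networks use carefully chosen, unequal probabilities, and we do not know whether the same tradeoff holds when all contacts share one probability, as in the experiments of [8]. We have not treated the Linear Threshold model or populations smaller than $k^6$. Finally, Theorem 4 needs quasi-polynomially many trials and unrestricted computation. We leave open whether timed trials with $O(\log n)$ seeds give a constant ratio in polynomial time.
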